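# Conjugate screening and compressed random sensing without the logarithmic factor

Claude

*Autonomous unpublished manuscript*

## Summary

Xue & Zou (2011) showed that marginal screening followed by a linear solve recovers a fixed $s$-sparse signal in $\mathbb R^p$ from order $\rho^{-1}s\log p$ sub-Gaussian measurements, where $\rho\le1$ measures the flatness of the signal. The best known polynomial-time guarantee for arbitrary signals has order $s\log(p/s)$. We remove the logarithm for a dense class of sub-Gaussian sensing matrices with independent and identically distributed entries. The class includes matrices of random cosines with quantized phases. A polynomial-time screening method recovers all real $s$-sparse signals simultaneously from $n=O(s)$ measurements, with failure probability at most $p^{-cn}$. After a suitable, arbitrarily small perturbation of any sub-Gaussian sensing matrix, each fixed signal can be recovered from $s+1$ measurements. The method screens the algebraic conjugates of the sensing matrix, and requires measurements of high but finite precision.

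*Some key words:* Compressed sensing; Diophantine approximation; Galois conjugate; Sparse recovery; Sub-Gaussian matrix; Sure screening.

## 1. Introduction

Suppose that we observe $y=\Phi x$, where $\Phi$ is a known $n\times p$ matrix, $p>n$, and $x$ has at most $s$ nonzero entries. Write $T$ for the support of $x$, $\phi_j$ for the $j$th column of $\Phi$, and $\Phi_{\mathcal M}$ for the columns indexed by $\mathcal M$. For a matrix in general position, the problem
$$P_0:\quad \min\|z\|_0\quad\text{subject to}\quad \Phi z=y$$
identifies a fixed signal when $n\ge s+1$, and all signals when $n\ge2s$. Efficient methods for random matrices have needed more. With sub-Gaussian entries, $\ell_1$ minimization succeeds with order $s\log(ep/s)$ measurements (Candès & Tao, 2005; Baraniuk et al., 2008). For Gaussian entries and small $s/p$, its threshold is about $2s\log(p/s)$ (Donoho & Tanner, 2009).

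Xue & Zou (2011) proposed aggressive betting, which retains the $n$ columns with the largest $|y^{\rm T}\phi_j|$ and solves the reduced system. Their Theorem 1 bounds the probability of recovering a fixed signal from below by
$$1-se^{-c_1n}-2pe^{-c_2\rho n/s},\qquad \rho=s\min_{j\in T}x_j^2\Big/\sum_{j\in T}x_j^2,\tag{1}$$
where $s=|T|$. We ask whether screening can dispense with both $\rho$ and the logarithm while the entries of $\Phi$ remain independent, identically distributed and sub-Gaussian.

Our starting point is an algebraic observation. Let the entries of $\Phi$ lie in a number field $F\subset\mathbb R$, and let $\tau_1,\ldots,\tau_q$ be automorphisms of $F$, applied entrywise. If $u=\Phi z$ with $z\in F^p$, then
$$\tau_l(u)=\Phi^{(l)}\tau_l(z),\qquad \Phi^{(l)}=\tau_l(\Phi)\qquad(l=1,\ldots,q).$$
One system thus yields $q$ systems whose solutions have the same support, and the matrices $\Phi^{(l)}$ can behave as if they were independent. A real signal need not lie in $F^p$, but we show that $y$ can always be split into pieces to which the observation applies. This leads to the following method, which we call conjugate betting.

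*Step* 1. Write $y=\sum_t\beta_tu_t$, where $\beta_t\in\mathbb R$ and each $u_t\in F^n$ lies in the column space ${\rm col}(\Phi_T)$. Section 2 explains how to do this without knowing $T$.

*Step* 2. For each $u=u_t$, start with $\mathcal M=\emptyset$ and stakes $h_1=\cdots=h_p=0$. While $u\notin{\rm col}(\Phi_{\mathcal M})$, let $r_l$ be the residual of $\tau_l(u)$ on $\Phi^{(l)}_{\mathcal M}$, scaled to unit length, and compute
$$\omega_j=\frac1{nq}\sum_{l=1}^q\big(r_l^{\rm T}\phi_j^{(l)}\big)^2 .$$
Raise the stakes of the $s$ highest-scoring indices, at rates $\omega_j$, until a new stake reaches one. Put $\mathcal M=\{j:h_j=1\}$ and repeat. On stopping, let $\tilde z_t$ be the solution of $\Phi z=u$ supported in $\mathcal M$.

*Step* 3. Return $\tilde x=\sum_t\beta_t\tilde z_t$.

## 2. Theoretical properties of conjugate betting

### 2·1. *Simultaneous recovery of all sparse signals*

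We rescale the matrices of Xue & Zou to have unit variance. A sub-Gaussian sensing matrix then has independent entries with mean zero, variance one and $E(e^{t\phi_{ij}})\le e^{dt^2/2}$, which forces $d\ge1$. Positive constants $C$ and $c$ depend only on $d$ and may change from line to line. Running time counts arithmetic operations and comparisons on real numbers.

For an integer $b\ge3$, put $D=2^{b-2}$ and $F=\mathbb Q\{\cos(2\pi/2^b)\}$. A basis of $F$ over $\mathbb Q$ is
$$\alpha_0=1,\qquad \alpha_k=2\cos(2\pi k/2^b)\quad(1\le k<D),$$
and its integer span is closed under multiplication. The automorphisms of $F$ are $\sigma_1,\ldots,\sigma_D$, where $\sigma_l$ multiplies the angle in each of these cosines by $2l-1$.

Let $\Gamma$ have entries $\Gamma_{lk}=\sigma_l(\alpha_k)$. Orthogonality of the discrete cosine transform gives $\Gamma^{\rm T}\Gamma={\rm diag}(D,2D,\ldots,2D)$. Hence the vector $\lambda$ with entries $\lambda_k=D^{-1}\cos(2\pi k/2^b)$ satisfies
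$$\Gamma\lambda=(1,0,\ldots,0)^{\rm T},\qquad \sum_k\alpha_k\lambda_k=1.\tag{2}$$

For a vector $u$ over $F$, let $[u]$ list the rational coordinates of its entries. A matrix over $F$ is supplied through these coordinates. Choose integers $1\le K\le H$ such that every $K[\alpha_k\phi_j]$ is an integer vector with entries bounded by $H$ in modulus. Put
$$m=nD,\qquad N_0=(mH)^m .$$
Step 1 applies Lemma 1 of the Appendix to $w=y\otimes\lambda=(y_i\lambda_k)_{i,k}$, with $N=N_0$ and $\nu=0$. This gives $w=\sum_t\beta_tv_t$ with integer vectors $v_t$, and we define $u_t$ by $[u_t]=v_t$.

**Definition 1.** *A random matrix $\Phi$ over $F$ has $q$ sub-Gaussian views if, for given automorphisms $\tau_1,\ldots,\tau_q$,*
$$\tau_l(\phi_{ij})=\xi_{ijl}+\eta_{ijl},$$
*where the pairs $(\xi_{ij},\eta_{ij})\in\mathbb R^q\times\mathbb R^q$ are independent over $(i,j)$ and satisfy the following conditions:*

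(i) *given $\xi_{ij1},\ldots,\xi_{ij,l-1}$, the variable $\xi_{ijl}$ has mean zero, variance one and moment generating function at most $e^{dt^2/2}$;*

(ii) *$E(\eta_{ij})=0$ and $\|\eta_{ij}\|_2\le1/100$.*

**Theorem 1.** *Let $\Phi$ have $q$ sub-Gaussian views, and suppose that*
$$n\ge Cs\{1+q^{-1}\log(ep/s)\}.\tag{3}$$
*With probability at least $1-e^{-cnq}$, conjugate betting recovers simultaneously all $x\in\mathbb R^p$ with at most $s$ nonzero entries, in time polynomial in $p$, $D$ and $\log H$.*

*For an arbitrary sub-Gaussian sensing matrix, the same recovery statement holds with $q=1$ if Step 2 is applied directly to $u=y$, with $\tau_1$ the identity.*

Two examples show that large values of $q$ are available.

*Example* 1 (Random phases). Let $\phi_{ij}=2^{1/2}\cos(2\pi U_{ij}/2^b)$, where the $U_{ij}$ are independent and uniform on $\{0,\ldots,2^b-1\}$. This is a sub-Gaussian sensing matrix with $d=2$, and $H$ can be taken to be an absolute constant.

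*Example* 2 (Perturbation). Let $\Phi^0$ be any sub-Gaussian sensing matrix and let $0<\epsilon\le1/100$. Extend $\xi_{ij1}=\phi^0_{ij}$ to $\xi_{ij}\in\mathbb R^D$ by independent standard normal variables. Round each coordinate of $\Gamma^{-1}\xi_{ij}$, independently and without bias, to an adjacent multiple of $1/K$, where $K=\lceil2D/\epsilon\rceil$. Take the result as $[\phi_{ij}]$. If the entries of $\Phi^0$ are identically distributed, so are those of $\Phi$, which is then again a sub-Gaussian sensing matrix up to scale.

**Corollary 1.** (a) *The matrix in Example 1 has $q\ge b/16$ views.*

(b) *The matrix in Example 2 has $q=D$ views, and $\max_{i,j}|\phi_{ij}-\phi_{ij}^0|\le\epsilon$.*

(c) *Take $b=\lceil\log_2p\rceil$ in Example 1, or $\log p\le D<2\log p$ in Example 2. If $n\ge Cs$, then with probability at least $1-p^{-cn}$ all $s$-sparse signals are recovered in time polynomial in $p$ and $\log H$.*

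The order in part (c) is optimal, since simultaneous recovery requires $n\ge2s$. In comparison with (1), the sample size depends on neither $\rho$ nor $p$, and one event serves all signals. The value of $s$ need not be known. One can try every value up to $n/2$, abandon runs that stall, and keep the sparsest solution. This returns $x$ because any $2s$ columns are linearly independent on the event in Theorem 1.

To our knowledge, these are the first polynomial-time guarantees of order $s$ for arbitrary real signals and independent, identically distributed sub-Gaussian entries. No choice of matrix allows $\ell_1$ minimization to match them, because recovery of all $2s$-sparse vectors by that method forces $n\ge s\log\{p/(4s)\}/\log9$ (Foucart & Rauhut, 2013, Theorem 10.11). Later analysis of marginal screening retains the dependence on $\rho$ (Ahmed & Bajwa, 2019). The logarithm also appears in guarantees for orthogonal matching pursuit (Fletcher & Rangan, 2012) and message passing (see Takeuchi, 2026). Wen et al. (2020) reduce its effect for rapidly decaying signals. Sample sizes of order $s$ were known for structured matrices, such as Vandermonde matrices (Foucart & Rauhut, 2013, § 2.2) and spatially coupled matrices with a signal prior (Donoho et al., 2013).

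Arithmetic methods have been used in this area before. Gamarnik & Zadik (2018) and Gamarnik et al. (2021) apply lattice reduction to signals whose entries are rational with a known denominator or belong to a known finite set. Fukshansky et al. (2019) construct integer and algebraic matrices for integer signals. Here the nonzero entries of $x$ are unrestricted.

Our ingredients also have precedents. Step 1 rests on the decomposition of Frank & Tardos (1987). Averaging squared correlations over systems with a common support comes from Baron et al. (2009), whose systems are measured separately. The stakes adapt the pricing argument of Bar-Yehuda & Even (1981).

The gain requires $q$ to be large. For an unperturbed Gaussian or Bernoulli matrix we have only $q=1$, and (3) then has the order already known for $\ell_1$ minimization. The perturbation in Example 2 must be made before the measurements are taken.

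### 2·2. *Recovery of a fixed signal from $s+1$ measurements*

The bound (1) concerns one signal at a time. In that setting more views allow us to attain the exact limit.

**Theorem 2.** *Let $0<\delta<1/2$, and form $\Phi$ from any sub-Gaussian sensing matrix as in Example 2, with*
$$D\ge Cn^2\{n+\log(p/\delta)\},\qquad \epsilon\le\{\delta/(pD)\}^{Cn}.$$
*There is a decoder, running in time polynomial in $p$, $D$ and $\log(1/\epsilon)$, that recovers each fixed $x\in\mathbb R^p$ having $s\le n-1$ nonzero entries with probability at least $1-\delta$. The decoder does not use $s$.*

If $n\le s$, either $\Phi_T$ has dependent columns or it spans $\mathbb R^n$. In both cases $x$ is not the unique solution of $P_0$, provided some column outside $T$ is nonzero. Thus $s+1$ is the limit of identifiability.

The decoder is described in the proof. It scores columns against a subspace, as in the rank-aware methods of Davies & Eldar (2012), and finds that subspace by a version of the orthogonal lattice method of Nguyen & Stern (1999).

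## 3. Conjugate betting and robust compressed sensing

Now let $y=\Phi x+e$, where $\|e\|_\infty\le\nu$ for a known $\nu$. We pass this value of $\nu$ to Lemma 1 in Step 1 and leave the other steps unchanged.

**Theorem 3.** *Let $\Phi$ have $q$ sub-Gaussian views and let (3) hold. With probability at least $1-e^{-cnq}$, for all $s$-sparse $x$, all $\nu\ge0$ and all $e$ with $\|e\|_\infty\le\nu$, the output $\tilde x$ is supported in $T$ and*
$$\|\tilde x-x\|_\infty\le(mH)^{4m^2}\nu .$$
*In particular, the support is recovered exactly if $\min_{j\in T}|x_j|>(mH)^{4m^2}\nu$.*

The method therefore loses only polynomially many digits of accuracy, uniformly over signals. The amplification factor is nevertheless very large. Theorem 3 shows that infinite precision is unnecessary, but it does not replace Theorem 2 of Xue & Zou (2011) at ordinary noise levels, and we make no claim of practical speed.

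## Appendix

We give four lemmas and then prove the results in the order stated. The first lemma is the construction of Frank & Tardos (1987) with a stopping rule for noise.

**Lemma 1.** *Let $w\in\mathbb R^m$, let $N\ge1$ be an integer, let $\nu\ge0$, and put $R=2^{m^2}(4N)^m$. In time polynomial in $m$ and $\log N$, one can find at most $m$ vectors $v_t\in\mathbb Z^m$ and real numbers $\beta_t$ such that*
$$\Big\|w-\sum_t\beta_tv_t\Big\|_\infty\le2NR\nu,$$
*and every $a\in\mathbb Z^m$ with $\|a\|_1\le N$ and $|a^{\rm T}w|\le N\nu$ is orthogonal to all the $v_t$.*

*Proof.* Given $\gamma\in\mathbb Q^m$ and a rational $\varepsilon\in(0,1)$, Proposition 1.39 of Lenstra et al. (1982) finds in polynomial time an integer $1\le g\le2^{m(m+1)/4}\varepsilon^{-m}$ and $v\in\mathbb Z^m$ with $\|g\gamma-v\|_\infty\le\varepsilon$.

Start with $w_1=w$, and stop as soon as $\mu_t=\|w_t\|_\infty\le2NR\nu$. Otherwise take $\varepsilon=1/(4N)$, and find by bisection a dyadic $\gamma$ within $\varepsilon/R$ of $w_t/\mu_t$ in each coordinate. The cited algorithm gives $1\le g_t\le R$ and $v_t$ with
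$$\|g_tw_t/\mu_t-v_t\|_\infty\le1/(2N).$$
Put $\beta_t=\mu_t/g_t$ and $w_{t+1}=w_t-\beta_tv_t$.

Wherever $w_t$ equals $0$ or $\pm\mu_t$, the coordinate of $g_tw_t/\mu_t-v_t$ is an integer of modulus less than one, so $w_{t+1}$ vanishes there. The support shrinks at each step, and there are at most $m$ steps.

If $\|a\|_1\le N$ and $|a^{\rm T}w_t|\le N\nu$, then $|a^{\rm T}v_t|\le1/2+RN\nu/\mu_t<1$. For integer $a$ this gives $a^{\rm T}v_t=0$ and $a^{\rm T}w_{t+1}=a^{\rm T}w_t$. Induction completes the proof. □

**Lemma 2.** *Let $A$ be the integer matrix with columns $K[\alpha_k\phi_j]$, for $j\in T$ and $0\le k<D$. Then*
$$A[z]=K[\Phi_Tz]\quad(z\in F^T),\qquad A(x_T\otimes\lambda)=K(\Phi x)\otimes\lambda.\tag{A1}$$
*The null space of $A^{\rm T}$ is spanned by integer vectors of $\ell_1$ norm at most $N_0$. If $\Phi_T$ has full column rank, so does $A$.*

*Proof.* The first identity is linearity over $\mathbb Q$. For $\phi\in F$, the $l$th coordinate of $\Gamma\sum_k\lambda_k[\alpha_k\phi]$ is $\sigma_l(\phi)(\Gamma\lambda)_l$. By (2), this equals $\phi(\Gamma\lambda)_l$. Hence $\sum_k\lambda_k[\alpha_k\phi]=\phi\lambda$, which gives the second identity.

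If $A$ has rank $k<m$, Cramer's rule gives a basis of the null space of $A^{\rm T}$ whose vectors have at most $k+1$ nonzero entries, each a $k\times k$ minor up to sign. Their $\ell_1$ norms are at most $(k+1)!H^k\le N_0$. If $k=m$, the null space is trivial.

Finally, a dependence among the columns of $A$ can be taken to be rational, and by (A1) it gives a dependence among the columns of $\Phi_T$. □

Write $s_{\min}(X)$ and $s_{\max}(X)$ for the minimum and maximum of $\|Xz\|_2$ over unit vectors $z$. The next lemma is a restricted isometry property averaged over views. Its covering argument follows Baraniuk et al. (2008).

**Lemma 3.** *Under Definition 1 and (3), with probability at least $1-e^{-cnq}$, every $J$ with $1\le|J|\le2s$ satisfies*
$$\frac45\le\frac1{nq}\sum_ls_{\min}^2(\Phi_J^{(l)})\le\frac1{nq}\sum_ls_{\max}^2(\Phi_J^{(l)})\le\frac65.\tag{A2}$$

*Proof.* It suffices to treat $|J|=2s$. For $z=(z_1,\ldots,z_q)$ with $z_l\in\mathbb R^J$, define the seminorm
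$$f(z)=\Big\{\frac1{nq}\sum_l\|\Phi_J^{(l)}z_l\|_2^2\Big\}^{1/2}.$$
Fix unit vectors $z_l$. Then $f(z)=(nq)^{-1/2}\|Y+Z\|_2$, where $Y,Z\in\mathbb R^{nq}$ have entries $Y_{il}=\sum_j\xi_{ijl}z_{lj}$ and $Z_{il}=\sum_j\eta_{ijl}z_{lj}$.

Given all $\xi_{ijl'}$ with $l'<l$, the variables $Y_{1l},\ldots,Y_{nl}$ are independent, with variance one and moment generating function at most $e^{dt^2/2}$. Each $Y_{il}^2-1$ is therefore centred and sub-exponential, with conditional moment generating function at most $e^{Ct^2}$ for $|t|\le c$ (Vershynin, 2012, Lemmas 5.14 and 5.15). Conditioning successively on the views gives
$$E\exp\{t(\|Y\|_2^2-nq)\}\le e^{Cnqt^2}\qquad(|t|\le c).$$
By Chernoff's bound, $|(nq)^{-1/2}\|Y\|_2-1|\le0.02$ except with probability $2e^{-cnq}$.

Put $\epsilon_0=1/100$. For $t\in\mathbb R^{nq}$, the variables $\sum_lt_{il}z_{lj}\eta_{ijl}$ are independent over $(i,j)$, centred, and bounded by $\epsilon_0(\sum_lt_{il}^2z_{lj}^2)^{1/2}$. Hoeffding's lemma gives $E\exp(t^{\rm T}Z)\le\exp(\epsilon_0^2\|t\|_2^2/2)$. With $g$ an independent standard normal vector,
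$$E\exp\{\|Z\|_2^2/(4\epsilon_0^2)\}=E\exp\{g^{\rm T}Z/(2^{1/2}\epsilon_0)\}\le E\exp(\|g\|_2^2/4)=2^{nq/2}.$$
Thus $(nq)^{-1/2}\|Z\|_2\le0.03$ except with probability $2^{nq/2}e^{-9nq/4}\le e^{-nq}$. It follows that ${\rm pr}\{|f(z)-1|>0.05\}\le3e^{-cnq}$.

The unit sphere of $\mathbb R^J$ has a $1/50$-net with at most $101^{2s}$ points. The inequality $|f-1|\le0.05$ holds for all $J$ and all $q$-tuples of net points, except with probability
$$3\{ep/(2s)\}^{2s}101^{2sq}e^{-cnq}\le e^{-cnq/2},$$
where we used (3).

Let $f^*$ be the maximum of $f$ over tuples of unit vectors. Since $f(z)\le f^*\max_l\|z_l\|_2$ for all $z$, approximation by the net gives $f^*\le1.05+f^*/50$. Hence $f^*\le1.08$, and $f\ge0.95-f^*/50\ge0.92$ on tuples of unit vectors. Choosing each $z_l$ to be an extreme singular vector proves (A2). □

**Lemma 4.** *Suppose that (A2) holds. Then any $2s$ columns of $\Phi$ are linearly independent. If $u=\Phi z$ and $z\in F^p$ has at most $s$ nonzero entries, Step 2 returns $z$ within $2s$ rounds.*

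*Proof.* Automorphisms preserve the vanishing of minors, and hence ranks. By (A2), at least one $\Phi_J^{(l)}$ has full column rank whenever $|J|\le2s$, so $\Phi_J$ does too. Preservation of rank also shows that all $q$ residuals are nonzero while $u\notin{\rm col}(\Phi_{\mathcal M})$.

Choose $S$ of size $s$ containing the support of $z$. Write $h(J)=\sum_{j\in J}h_j$, and define $\omega(J)$ likewise. Scores vanish on $\mathcal M$, so all stakes stay in $[0,1]$. We show by induction that
$$h(S^c)\le h(S).\tag{A3}$$
This holds initially. Whenever it holds, $|\mathcal M\setminus S|\le h(S^c)\le s$, and so $|S\cup\mathcal M|\le2s$.

Consider a round that starts with (A3) in force. The unit vector $r_l$ lies in the column space of $\Phi^{(l)}_{S\cup\mathcal M}$ and is orthogonal to the columns in $\mathcal M$. Therefore
$$\sum_{j\in S}\big(r_l^{\rm T}\phi_j^{(l)}\big)^2=\big\|(\Phi^{(l)}_{S\cup\mathcal M})^{\rm T}r_l\big\|_2^2\ge s_{\min}^2(\Phi^{(l)}_{S\cup\mathcal M}),$$
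and (A2) gives $\omega(S)\ge4/5$.

Let $J$ contain the $s$ highest-scoring indices. The upper bound in (A2) gives $\omega(J\cup S)\le6/5$, so $\omega(J\setminus S)\le2/5$. Moreover $\omega(J)\ge\omega(S)\ge4/5$. Hence
$$\omega(J\cap S)\ge2/5\ge\omega(J\setminus S).$$
The round is thus well defined, and it adds at least as much stake to $S$ as to $S^c$. This proves (A3).

Each round enlarges $\mathcal M$, so there are at most $2s$ rounds. On stopping, the computed solution and $z$ are both supported in $S\cup\mathcal M$. These columns are linearly independent, so the two vectors are equal. □

*Proof of Theorem* 1. Work on the event (A2), which does not involve $x$. By Lemma 2, $w=y\otimes\lambda$ lies in ${\rm col}(A)$, whose orthogonal complement is spanned by integer vectors of $\ell_1$ norm at most $N_0$. Lemma 1 therefore gives $v_t\in{\rm col}(A)$ for every $t$.

Since $v_t$ and $A$ are integral, $v_t$ is a rational combination of the columns of $A$. By (A1), $u_t=\Phi z_t$ for some $z_t\in F^p$ supported in $T$. Lemma 4 gives $\tilde z_t=z_t$.

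By (2), the linear map $(w_{ik})\mapsto(\sum_k\alpha_kw_{ik})_i$ sends $w$ to $y$ and $v_t$ to $u_t$. Hence $y=\sum_t\beta_tu_t=\Phi\tilde x$. As $\tilde x$ is supported in $T$ and $\Phi_T$ has full column rank, $\tilde x=x$.

Step 1 takes polynomial time because $\log N_0=m\log(mH)$. Step 2 is called at most $m$ times. Each call has at most $2s$ rounds, each involving $q\le D$ least squares fits and $pq$ inner products.

For an arbitrary sub-Gaussian sensing matrix, the proofs of Lemmas 3 and 4 apply with $F=\mathbb R$, $q=1$ and $\eta=0$. □

*Proof of Corollary* 1. (a) If $b<16$, take $q=1$, the identity automorphism and $\eta=0$. Otherwise take $q=\lfloor b/4\rfloor$. Suppress $(i,j)$ and write $U=\lfloor2^b\theta\rfloor$, with $\theta$ uniform on $[0,1)$.

For $l=1,\ldots,q$, put $k=q-l$ and $\tau_l=\sigma_2^k$. Since $\sigma_2$ triples angles and sends $2^{1/2}$ to $-2^{1/2}$,
$$\tau_l(\phi)=(-1)^k2^{1/2}\cos(2\pi3^kU/2^b).$$
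Define $\xi_l=(-1)^k2^{1/2}\cos(2\pi3^k\theta)$ and $\eta_l=\tau_l(\phi)-\xi_l$.

The variables $\xi_1,\ldots,\xi_{l-1}$ are functions of $3^{k+1}\theta$ modulo one. Given that quantity, the angle $2\pi3^k\theta$ is uniform on three equally spaced points of the circle. Both the cosine of the angle and the cosine of twice the angle average to zero over these points. Thus $\xi_l$ has conditional mean zero and variance one. Since $|\xi_l|\le2^{1/2}$, condition (i) holds with $d=2$.

Both $\tau_l(\phi)$ and $\xi_l$ have mean zero, and $|\eta_l|\le9\cdot3^k2^{-b}$. Hence $\|\eta\|_2\le4\cdot3^q2^{-b}\le1/100$ for $b\ge16$, which is condition (ii).

(b) Take $\tau_l=\sigma_l$. The vector $\eta_{ij}$ is $\Gamma$ times the rounding error. It has mean zero given $\xi_{ij}$, and its norm is at most $(2D)^{1/2}D^{1/2}/K\le\epsilon$. Its first coordinate is $\phi_{ij}-\phi^0_{ij}$. Condition (i) holds because the coordinates of $\xi_{ij}$ are independent.

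(c) In both cases $q\ge c\log p$ and $D\le p$, so Theorem 1 applies. □

*Proof of Theorem* 2. We may assume that $|T|=s\ge1$. Put $\ell=pD/\delta$ and $\Xi^{(l)}=(\xi_{ijl})$. For $l\ge2$ these are independent standard Gaussian matrices. Let $\mathcal E$ be the event that
$$\max_{i,j,l}|\xi_{ijl}|\le\ell^2,\qquad \min_{l\ge2}s_{\min}(\Xi_T^{(l)})\ge\ell^{-4}.$$
A standard Gaussian vector lies within $t$ of a fixed proper subspace with probability at most $t$. Also, $s_{\min}$ is at least $s^{-1/2}$ times the least distance from a column to the span of the others. Together with Chebyshev's inequality, these facts give
$${\rm pr}(\mathcal E^c)\le(npD+Ds^{3/2})\ell^{-4}\le\delta/4 .$$

On $\mathcal E$ we can use a deterministic $H$ with $\log H=O\{\log(1/\epsilon)\}$. Since $\|\Phi_T^{(l)}-\Xi_T^{(l)}\|\le n\epsilon$, the matrices $\Phi_T^{(2)}$, $\Phi_T$ and $A$ have full column rank on $\mathcal E$.

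We first find a subspace whose coefficients do not depend on $\Phi$. Put $\theta=x_T\otimes\lambda$ and $G=2^mm^2HN_0$. Let $\mathcal K_i$ be the real span of the integer vectors orthogonal to $\theta$ with $\ell_1$ norm at most $G^i$. These spaces increase with $i$, so $\mathcal K_i=\mathcal K_{i+1}$ for some $0\le i\le m$. Fix the least such $i$, which is nonrandom, and let
$$W=\{a\in\mathbb R^m:A^{\rm T}a\in\mathcal K_i\}.$$

Work on $\mathcal E$. For an integer vector $k$, Cramer's rule gives an integer $a$ such that $A^{\rm T}a$ is a nonzero multiple of $k$ and $\|a\|_1\le N_0\|k\|_1$. With Lemma 2, this shows that $W$ is spanned by integer vectors of $\ell_1$ norm at most $N_0G^i$. They are orthogonal to $w=y\otimes\lambda=K^{-1}A\theta$.

Apply Lemma 1 to $w$ with $N=N_0G^m$ and $\nu=0$. Let $\Lambda$ be the lattice of integer vectors orthogonal to all the $v_t$. It contains the spanning vectors just described and is orthogonal to $w$. A basis of $\Lambda$ can be found in polynomial time (Schrijver, 1986, Ch. 5) and then reduced by the algorithm of Lenstra et al. (1982).

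Their Proposition 1.12 shows that, if a lattice in $\mathbb R^m$ contains $k$ independent vectors of length at most $X$, its first $k$ reduced basis vectors have length at most $2^{m/2}X$. Each of the first $\dim W$ reduced vectors $a$ therefore satisfies $\|A^{\rm T}a\|_1\le G^{i+1}$ and $\theta^{\rm T}A^{\rm T}a=0$. As $\mathcal K_{i+1}=\mathcal K_i$, these vectors lie in $W$ and span it. Thus $W$ is one of at most $m+1$ computable candidates, namely the spans of the initial segments of the reduced basis.

For each candidate, take a rational basis of its orthogonal complement and read its members as vectors in $F^n$. Let $V_l$ be the real span of their images under $\sigma_l$. Since $W^\perp=A\mathcal K_i^\perp$, identity (A1) shows that the correct candidate gives
$$V_l=\Phi_T^{(l)}L_l,\qquad L_l={\rm span}_{\mathbb R}\{\sigma_l(z):z\in F^T,\ [z]\in\mathcal K_i^\perp\}.$$
The spaces $L_l$ are nonrandom. For nonempty $U\subset T$, their coordinate projections onto $\mathbb R^U$ have a common dimension $\kappa$, because automorphisms preserve rank. Moreover $\kappa\ge1$, since $\mathcal K_i^\perp$ is spanned by rational vectors and contains $\theta$, whose blocks $x_j\lambda$ are all nonzero.

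We can now describe the decoder. For each candidate, start with $\mathcal M=\emptyset$ and add, up to $n-1$ times, an index outside $\mathcal M$ that maximizes
$$\omega_j=\frac1{D-1}\sum_{l=2}^D\|P_l\phi_j^{(l)}\|_2^2 .$$
Here $P_l$ is the orthogonal projection onto $V_l+{\rm col}(\Phi_{\mathcal M}^{(l)})$ minus that onto ${\rm col}(\Phi_{\mathcal M}^{(l)})$. Among all sets encountered, choose a smallest with $y\in{\rm col}(\Phi_{\mathcal M})$, and solve the reduced system.

Consider the correct candidate. Fix $\mathcal M\subsetneq T$, and put $U=T\setminus\mathcal M$ and $n'=n-|\mathcal M|\ge|U|+1$. Let $\omega_j^0$ be the score with $\Phi^{(l)}$ replaced by $\Xi^{(l)}$ and $V_l$ by $\Xi_T^{(l)}L_l$. These scores are defined without conditioning on $\mathcal E$, and their projections have rank $\kappa$ almost surely. For $j\notin T$, independence gives $E(\omega_j^0)=\kappa$.

Given $\Xi_{\mathcal M}^{(l)}$, the residual of $\Xi_U^{(l)}$ on those columns is, in orthonormal coordinates, an $n'\times|U|$ standard Gaussian matrix. Rotate $\mathbb R^U$ so that its first $\kappa$ coordinate vectors span the projection of $L_l$. The first $\kappa$ columns then span the range of the projection in the score, and each has expected squared length $n'$. Every other column is independent of them and contributes $\kappa$ in expectation. Consequently
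$$\frac1{|U|}\sum_{j\in U}E(\omega_j^0)=\kappa+\frac{\kappa(n'-\kappa)}{|U|}\ge\kappa+1,\tag{A4}$$
because $1\le\kappa\le|U|\le n'-1$.

Each $\omega_j^0$ averages $D-1$ independent nonnegative variables, each bounded by a $\chi_n^2$ variable and hence of sub-exponential norm at most $Cn$. Bernstein's inequality (Vershynin, 2012, Proposition 5.16) shows that $|\omega_j^0-E(\omega_j^0)|\le1/4$ for all $j$ and all $\mathcal M\subsetneq T$, except with probability
$$2^{s+1}p\exp(-cD/n^2)\le\delta/4 .$$

If $X$ has full column rank and $\|X-X'\|\le s_{\min}(X)/2$, then for any subspace $L$ the projections onto $XL$ and $X'L$ differ in norm by at most $2\|X-X'\|/s_{\min}(X)$. Apply this with $X=\Xi_T^{(l)}$ and $X'=\Phi_T^{(l)}$, taking $L=L_l+\mathbb R^{\mathcal M}$ and $L=\mathbb R^{\mathcal M}$. On $\mathcal E$ we obtain
$$|\omega_j-\omega_j^0|\le Cn^2\ell^8\epsilon\le1/10 .$$
By (A4), some index in $U$ then has score at least $\kappa+0.65$, while every index outside $T$ has score at most $\kappa+0.35$. The correct candidate therefore reaches $\mathcal M=T$ in $s$ steps.

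It remains to exclude other sets $S\ne T$ with $|S|\le s$. Choose $j\in T\setminus S$. Given the other columns, the event $y\in{\rm col}(\Phi_S)$ confines $\phi_j$ to an affine hyperplane. The value of $\phi_{ij}$ determines the normal variable $\xi_{ij2}$ to within $\epsilon$, so every atom of $\phi_{ij}$ has probability at most $\epsilon$. Solving the hyperplane equation for one coordinate shows that the event has probability at most $\epsilon$. The union over $S$ has probability at most $(p+1)^s\epsilon\le\delta/4$.

Outside the three exceptional events, the decoder chooses $T$ and returns $x$. □

*Proof of Theorem* 3. Work on the event (A2). Now $w=K^{-1}A(x_T\otimes\lambda)+e\otimes\lambda$, and $\|e\otimes\lambda\|_\infty\le\nu$. Each spanning vector $a$ in Lemma 2 satisfies $|a^{\rm T}w|\le N_0\nu$, so Lemma 1 still gives $v_t\in{\rm col}(A)$. As in the proof of Theorem 1, Step 2 returns vectors $z_t\in F^p$, supported in $T$, with $[\Phi z_t]=v_t$. Thus $\tilde x$ is supported in $T$.

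Put $\zeta=\sum_t\beta_t[(z_t)_T]-x_T\otimes\lambda$. By (A1) and Lemma 1,
$$\|A\zeta\|_\infty\le K(2N_0R+1)\nu .$$
The integer matrix $A$ has full column rank, so Cramer's rule for a nonsingular square submatrix gives $\|\zeta\|_\infty\le N_0\|A\zeta\|_\infty$. By (2), $\tilde x_j-x_j=\sum_k\alpha_k\zeta_{jk}$ for $j\in T$. Since $R\le(mH)^{2m^2}$, we conclude that
$$\|\tilde x-x\|_\infty\le6DKN_0^2R\nu\le(mH)^{4m^2}\nu .\qquad\square$$
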